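# Limits of Implicit Compressibility in Neural Networks Trained with Heavy-Tailed SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Injecting $\alpha$-stable noise into gradient descent makes the weight matrix of a wide one-hidden-layer network compressible (Wan et al., 2024). This guarantee concerns weights rather than predictions, and it rests on a mean-field limit for bounded neurons. We determine how far it extends to predictions when both layers are trained, the noise is nondegenerate, and the activation grows like $|u|^\gamma$. Suppose that the $k$ largest of $n$ columns are kept. For $\gamma<\alpha/2$, the output vanishes whenever $k=o(n)$. For $\gamma=\alpha/2$, a fraction $\log k/\log n$ of it survives. For $\gamma>\alpha/2$, which includes ReLU, it is preserved if and only if $k\gg n^{(2\gamma-\alpha)/(2\gamma+\alpha)}$. In this last regime uniform propagation of chaos fails, and the network converges to an explicit random interpolant built from the early jumps of the noise. Whenever pruning to $o(n)$ neurons succeeds, the limiting predictor is linear in the labels, so it obeys the dimension lower bounds for kernel methods.

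## 1 Introduction

A pruning guarantee is useful when the pruned network predicts as the original one does. Guarantees based on heavy tails usually start from a different property: an i.i.d. sample with infinite variance has nearly all of its Euclidean norm in a small fraction of its entries (Gribonval et al., 2012). Barsbey et al. (2021) and Lee et al. (2023) developed pruning results of this kind under assumptions on the distribution of the weights.

Wan et al. (2024) removed the distributional assumption by adding $\alpha$-stable noise to the iterates. For bounded neurons and a fixed second layer, they coupled all $n$ neurons to i.i.d. heavy-tailed particles with error $O(n^{-1/2})$. They deduced that keeping the largest $\kappa n$ columns causes a vanishing relative Frobenius error. Their experiments use ReLU, train the second layer without adding noise to it, and show that predictions are robust to pruning as well. It is natural to ask whether the theory extends to this architecture and to predictions.

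The closest results on unbounded neurons put the heavy tails in the initialization. Favaro et al. (2022) showed that stable initial weights give a ReLU network a random $\alpha/2$-stable tangent kernel, and that the training loss decays linearly. They left the identification of the trained predictor open. Caron et al. (2025) proved global convergence for prescribed unequal neuron scales and studied pruning, and Parhi et al. (2024) studied untrained ReLU networks indexed by a Poisson process. In our problem the heavy tails appear during training, and the time at which a neuron becomes large decides whether it learns anything.

In this paper, we show that there is a phase transition in the growth exponent $\gamma$ of the activation.

| Growth | Columns needed to preserve the output | Limit of the full network |
|---|---|---|
| $\gamma<\alpha/2$ | $\Omega(n)$, unless the output vanishes | not studied here |
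| $\gamma=\alpha/2$ | $n^{1-o(1)}$ | deterministic kernel interpolant |
| $\gamma>\alpha/2$ | $\gg n^{\beta}$, where $\beta=\frac{2\gamma-\alpha}{2\gamma+\alpha}$ | Poisson interpolant |

The first row is elementary. The other two are our main result, and their conditions are both necessary and sufficient.

The exponent $\beta$ has a simple explanation. At time $u$ the largest column has size $(nu)^{1/\alpha}$, so the second layer learns at rate $(nu)^{2\gamma/\alpha}/n$. A few neurons therefore fit the data by time $n^{-\beta}$. Afterwards the noise creates about $n^\beta$ columns that are at least as large, but no residual is left for them to learn. Pruning by column norm keeps these idle neurons first.

The proof has two technical parts. First, we show that the predictor freezes after the initial phase, although the kernel diverges and the noise keeps acting. The argument is a bootstrap in the spirit of lazy training (Du et al., 2019; Chizat et al., 2019), adapted to a kernel that is far from constant. Second, we identify the contribution of each neuron, which lets us compute the effect of a pruning rule. Both parts apply directly to the discrete algorithm.

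## 2 Preliminaries and Technical Background

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms. The set $\mathcal X$ is the closed unit ball of $\mathbb R^d$, $d\ge2$, and $\|\cdot\|_\infty$ is the supremum over $\mathcal X$. Limits are taken as $n\to\infty$ with the data fixed. Constants $C$ do not depend on the width, the step size or the number of retained neurons. We say that $X_{n,S}$ is *negligible* if $\lim_{S\to\infty}\limsup_n\mathbb P(|X_{n,S}|>\epsilon)=0$ for every $\epsilon>0$.

**Alpha-stable processes.** Fix $\alpha\in(1,2)$. Let $L$ be a symmetric $\alpha$-stable Lévy process in $\mathbb R^d$. In polar coordinates $z=\varrho\omega$, its Lévy measure is
$$\nu(dz)=\alpha\varrho^{-1-\alpha}\,d\varrho\,\Gamma(d\omega),$$
where $\Gamma$ is a symmetric measure on the sphere with mass $|\Gamma|\in(0,\infty)$. The noise level is absorbed in $|\Gamma|$. In the terminology of Wan et al., $\Gamma$ sits on one diagonal for Type-I noise, on the coordinate axes for Type-II, and is uniform for Type-III. Besides self-similarity, we use three standard facts (Sato, 1999).

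- **(S1)** $\mathbb P(\sup_{s\le u}\|L_s\|>b)\le Cub^{-\alpha}$.
- **(S2)** As $u\to0$, $u^{-1}\mathbb P(L_u\in\cdot)\to\nu$ weakly on $\{\|z\|>b\}$, for every $b>0$.
- **(S3)** The jumps of $L$ form a Poisson process of intensity $du\,\nu(dz)$, and they determine $L$.

**Column pruning.** For a matrix $\mathbf W$, let $\mathbf W^{(k)}$ keep its $k$ columns of largest norm and set the rest to zero. The compression error of Wan et al. is $\|\mathbf W-\mathbf W^{(k)}\|_F/\|\mathbf W\|_F$.

## 3 Problem Setting and the Main Result

Fix inputs $x_1,\dots,x_m\in\mathcal X\setminus\{0\}$ and labels $y\in\mathbb R^m$. The network and its risk are
$$f(x)=\frac1n\sum_{i=1}^nc^i\phi(\langle w^i,x\rangle),\qquad R=\frac1m\sum_{a=1}^m\ell(f(x_a)-y_a).$$
As in the theory of Wan et al., we use full gradients. We index the iterates by the time $u\in\eta\mathbb N$:
$$c^i_{u+\eta}=c^i_u-\eta n\,\partial_{c^i}R,\qquad w^i_{u+\eta}=w^i_u-\eta n\,\nabla_{w^i}R+L^i_{u+\eta}-L^i_u.\tag{1}$$
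The $L^i$ are independent copies of $L$, independent of the initialization.

**Assumption 1.**

- *Activation.* We have $\phi(u)=\int_0^u\phi'$, where the function $\phi'$ used in (1) has bounded variation and $|\phi'|\le1$. Moreover $|\phi(u)|\le C(1+|u|)^\gamma$, with $\gamma\in[0,1]$.
- *Loss.* The derivatives $\ell'$ and $\ell''$ are bounded, and $\ell(u)=u^2/2$ for $|u|\le\|y\|+1$.
- *Initialization.* The neurons are i.i.d. copies of $(c_0,w_0)$. The variable $c_0\in[-1,1]$ is centered and independent of $w_0$. The vector $w_0$ has a density and a finite second moment, and each $\langle w_0,x_a\rangle$ has a bounded density.

Put $\psi(u)=u_+^\gamma$, $\Psi(z)=m^{-1/2}(\psi(\langle z,x_a\rangle))_{a\le m}$, $\bar y=m^{-1/2}y$, and
$$\theta=\frac{2\gamma}{\alpha},\qquad\beta=\frac{\theta-1}{\theta+1}.$$
When $\theta\ge1$ we also assume the following.

**Assumption 2.**

- As $b\to\infty$, $b^{-\gamma}\phi(bu)\to\psi(u)$ locally uniformly.
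- The vectors $\Psi(\omega)$, $\omega\in\operatorname{supp}\Gamma$, span $\mathbb R^m$.
- The step size satisfies $\eta\le n^{-\zeta}$ for some $\zeta>\theta-1$.

An admissible activation is $\phi(u)=(1+u_+)^\gamma-1$, which is ReLU when $\gamma=1$. The spanning condition holds for Type-III noise whenever no two inputs are parallel. Indeed, the functions $\psi(\langle\cdot,x_a\rangle)$ are then singular on distinct hyperplanes, and hence linearly independent. Any $\eta\le1/n$ is allowed, which covers the range $\eta\le n^{-1-\alpha/2}$ of Wan et al.

We next define the limits. For $\theta=1$, let
$$K_*=\int\Psi\Psi^\top d\Gamma,\qquad H_*(x)=\int\psi(\langle\omega,x\rangle)\Psi(\omega)\,\Gamma(d\omega),\qquad F_*=\langle H_*,K_*^{-1}\bar y\rangle.$$
This is a kernel interpolant of the data. For $\theta>1$, let $\{(s_j,z_j)\}$ be a Poisson process on $(0,\infty)\times\mathbb R^d$ of intensity $ds\,\nu(dz)$. Define
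$$\mathsf K_s=\sum_{s_j\le s}\Psi(z_j)\Psi(z_j)^\top,\qquad\rho_s=\bar y-\int_0^s\mathsf K_p\rho_p\,dp,\qquad\bar c_j=\int_{s_j}^\infty\langle\rho_s,\Psi(z_j)\rangle\,ds,$$
$$F_b(x)=\sum_{\|z_j\|>b}\bar c_j\,\psi(\langle z_j,x\rangle),\qquad b\in[0,\infty].$$
Thus $F_\infty=0$. Lemma A.4 shows that these series converge and that $F_0$ interpolates the data. It also shows that the law of $F_0$ does not depend on the noise level, and has no atoms for Type-III noise when $y\ne0$.

Fix $t>0$ and let $T=\eta\lfloor t/\eta\rfloor$. From now on, $f^i=\frac1nc^i_T\phi(\langle w^i_T,\cdot\rangle)$ and $f=\sum_if^i$. Let $\mathbf W$ have columns $w_T^i$, let $I_k$ index its $k=k(n)\ge1$ largest columns, and let $f^{(k)}=\sum_{i\in I_k}f^i$ be the pruned network.

**Theorem 3.1.** *Suppose that Assumption 1 holds, and also Assumption 2 if $\gamma\ge\alpha/2$.*

1. *If $\gamma<\alpha/2$, then for all $n,k,\eta$,*
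$$\mathbb E\max_{|I|\le k}\Big\|\sum_{i\in I}f^i\Big\|_\infty\le C(k/n)^{1-\theta}.$$
2. *If $\gamma=\alpha/2$ and $\log k/\log n\to\kappa\in[0,1]$, then $\|f^{(k)}-\kappa F_*\|_\infty\to0$ in probability. In particular, $f\to F_*$.*
3. *If $\gamma>\alpha/2$ and $k/n^\beta\to\kappa\in[0,\infty]$, then*
$$(f,f^{(k)})\to(F_0,F_b)\quad\text{in law in }C(\mathcal X)^2,\qquad b=(t|\Gamma|/\kappa)^{1/\alpha}.$$
*Moreover, for $y\neq0$ and any sequence $k$, $\|f-f^{(k)}\|_\infty\to0$ in probability if and only if $k/n^\beta\to\infty$.*

*Parts 2 and 3 also hold for the squared loss.*

For ReLU, the $\kappa n$ columns of Wan et al. can thus be reduced to any number much larger than $n^{(2-\alpha)/(2+\alpha)}$, and no further. The next corollary shows that the Frobenius error does not detect this threshold, that another pruning rule avoids it, and that uniform propagation of chaos fails.

**Corollary 3.2.** *Under Assumptions 1 and 2, let $\gamma>\alpha/2$ and $y\ne0$.*

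1. *If $k\to\infty$ and $k=o(n^\beta)$, then both $\|\mathbf W-\mathbf W^{(k)}\|_F/\|\mathbf W\|_F$ and $\|f^{(k)}\|_\infty$ tend to zero in probability.*
2. *If $I$ indexes the $k$ largest $|c^i_T|$, where $k\to\infty$ and $k=o(n)$, then $\|f-\sum_{i\in I}f^i\|_\infty\to0$ in probability.*
3. *There is no fixed law whose i.i.d. samples $X^i$ can be coupled with the iterates so that $\max_i\|(c^i_T,w^i_T)-X^i\|\to0$ in probability.*

Compressibility also has a statistical cost, because $F_*$ and $F_b$ are linear in $y$. The dimension argument for linear methods (see Kamath et al., 2020; Hsu, 2021) gives the following bound.

**Corollary 3.3.** *Under Assumptions 1 and 2, let $\gamma\ge\alpha/2$ and use the squared loss. Let $\pi$ be a probability measure on $\mathcal X$, and let $e_1,\dots,e_N$ be orthonormal functions in $L^2(\pi)$. Denote by $f_l^{(k)}$ the network trained on the labels $e_l(x_a)$ and then pruned. For every noise level and every sequence $k\le n$,*
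$$\liminf_n\frac1N\sum_{l=1}^N\mathbb E\min\big\{1,\|f^{(k)}_l-e_l\|^2_{L^2(\pi)}\big\}\ge1-\frac mN.$$

For example, learning the parities of two out of $d$ bits requires $m=\Omega(d^2)$, with or without pruning. By comparison, minibatch SGD on a two-layer ReLU network, with logistic loss and no injected noise, learns them from $d\operatorname{polylog}(d)$ samples (Glasgow, 2024).

## 4 Proof Strategy and Intermediate Results

Let $\Phi(w)=m^{-1/2}(\phi(\langle w,x_a\rangle))_a$, and let $J(w)$ have rows $m^{-1/2}\phi'(\langle w,x_a\rangle)x_a^\top$. Then $\Phi$ is $1$-Lipschitz and $\|J\|\le1$. Separate the noise from the drift by setting $v^i_u=w^i_0+L^i_u$ and $D^i_u=w^i_u-v^i_u$. The recursion becomes
$$c^i_{u+\eta}=c^i_u+\eta\langle r_u,\Phi(w^i_u)\rangle,\qquad D^i_{u+\eta}=D^i_u+\eta\,c^i_uJ(w^i_u)^\top r_u,\tag{2}$$
where $-\sqrt m\,r_u$ is the vector of loss derivatives. For the squared loss, $r_u=\bar y-\frac1n\sum_ic^i_u\Phi(w^i_u)$. We extend all quantities defined on $\eta\mathbb N$ as right-continuous step functions.

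In the rest of this section $\theta\ge1$ and both assumptions hold. The relevant time scale and kernel are
$$\tau=\begin{cases}n^{-\beta},&\theta>1,\\(\log n)^{-1/2},&\theta=1,\end{cases}\qquad K_u=\frac1n\sum_i\Phi(v^i_u)\Phi(v^i_u)^\top.$$
For $u\ge\tau$, the typical size of $K_u$ is $\tau^{-1}(u/\tau)^\theta$. A small residual could therefore still change the predictor away from the data. Our first result excludes this.

**Theorem 4.1.** *With probability tending to one, the iterates up to time $T$ coincide with those for the squared loss. The integral $\int_{S\tau}^T\tau^{-1}(u/\tau)^\theta\|r_u\|\,du$ is negligible, and*
$$\frac1n\sum_i|c^i_T-c^i_0|^2=O_{\mathbb P}(\tau),\qquad\frac1n\sum_i\|D^i_T\|^2=O_{\mathbb P}(\tau^2).$$

In particular, the empirical law of the neurons converges to the law of $(c_0,w_0+L_t)$, which does not depend on the labels. To see what is learned, we must follow individual neurons. Define
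$$g^i(x)=\frac1nc^i_0\phi(\langle v^i_T,x\rangle),\qquad H^i_s(x)=\frac\tau n\,\phi(\langle v^i_{\tau s},x\rangle)\,\Phi(v^i_{\tau s}).$$

**Theorem 4.2.** *Uniformly for $s$ in bounded intervals,*
$$r_{\tau s}=\bar y-\int_0^s\tau K_{\tau p}\,r_{\tau p}\,dp+o_{\mathbb P}(1).$$
*Moreover, $\sum_i\big\|f^i-g^i-\int_0^S\langle r_{\tau s},H^i_s\rangle\,ds\big\|_\infty$ is negligible.*

For $\theta>1$, put $A=(n\tau)^{1/\alpha}$, so that $A^{2\gamma}=n/\tau$. Give the Poisson points independent uniform marks $\mathsf u_j\in(0,1)$, and set $i(j)=\lceil n\mathsf u_j\rceil$. Let $L^{i(j)}$ jump by $Az_j$ at time $\tau s_j$. By (S3) and scaling, this produces exactly $n$ independent copies of $L$.

**Theorem 4.3.** *If $\theta>1$, then under this coupling*
$$\sum_{i=1}^n\Big\|f^i-g^i-\sum_{j:\,i(j)=i}\bar c_j\psi(\langle z_j,\cdot\rangle)\Big\|_\infty\to0\quad\text{in probability}.$$

The useful neurons thus have norm of order $A$, while about $t|\Gamma|b^{-\alpha}n^\beta$ columns exceed $bA$ at time $T$. This gives part 3 of Theorem 3.1. When $\theta=1$, all dyadic scales of column norms up to $n^{1/\alpha}$ contribute equally to the kernel, which gives part 2.

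## 5 Conclusion

We found how many columns must be kept to preserve the predictions of a network trained with heavy-tailed noise. A vanishing fraction can carry a nonzero predictor exactly when $\gamma\ge\alpha/2$, and in that range the limit is linear in the labels.

Three limitations remain. (i) The data are fixed as the width grows, and the convergence may be slow: for ReLU and $\alpha=1.75$, $\beta=1/15$. (ii) The loss is quadratic near its minimum, so cross-entropy is not covered. (iii) For Type-I and Type-II noise the spanning condition forces $m\le2$ and $m\le2d$, respectively, and we do not identify the limit without it.

# Appendix

Section A contains estimates on the noise and the iterates, and the properties of the Poisson limit. Section B proves the theorems and corollaries.

## A Technical Lemmas

Let $t'=t+1$. At grid times $u\le t'$, define
$$V^i_u=1+\|w^i_0\|+\sup_{s\le u}\|L^i_s\|,\qquad Q_u=\int_0^u\|r_s\|\,ds,\qquad B^i_u=\int_0^u\|r_s\|(V^i_s)^\gamma ds.$$
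By (S1), $\mathbb P(V^i_u>b)\le Cb^{-\alpha}$. Moreover, if $u\le t'$ and $ub^{2-\alpha}\to\infty$, then
$$b^\alpha u^{-1}\,\mathbb P\big((w_0+L_u)/b\in\cdot\big)\to\nu\quad\text{in the sense of (S2)}.\tag{3}$$
Indeed, $L_u/b$ has the law of $L_{ub^{-\alpha}}$, and $\mathbb P(\|w_0\|>\epsilon b)=O(b^{-2})$.

**Lemma A.1.** *If $Q_u\le\bar Q$, then with $C$ depending on $\bar Q$,*
$$\|w^i_u\|\le CV^i_u,\qquad|c^i_u-c^i_0|\le CB^i_u\le CQ_u(V_u^i)^\gamma,\qquad\|D^i_u\|\le CQ_u(1+B^i_u).$$

*Proof.* By (2), $X_s=|c^i_s|+\|D^i_s\|$ satisfies $X_{s+\eta}\le X_s+\eta\|r_s\|(V^i_s+X_s)$. Gronwall's inequality gives $X_s\le CV^i_s$ for $s\le u$. Hence $\|w^i_s\|\le CV^i_s$ and $\|\Phi(w^i_s)\|\le C(V^i_s)^\gamma$. Now sum the two recursions in (2), in that order. ∎

### A.1 Estimates on the Noise

In Sections A.1 and A.2, $\theta\ge1$. For parameters $\chi>1+\theta$, $\alpha'\in(1,\alpha)$ and $\delta\in(0,1/3)$, put
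$$h=\eta\lceil\tau^\chi/\eta\rceil,\qquad u_l=lh,\qquad\Lambda(u)=\tau^{-1}(1+u/\tau)^{\theta+\delta}.$$
We choose the parameters so that $\eta\le\tau^\chi$ for large $n$ and
$$h\Lambda(t')+h^{1/\alpha-1}\big(n^{1/\alpha'-1}+\tau^{1-\delta}\big)=O(\tau^{3\delta}).\tag{4}$$
To see that this is possible, note that $\theta\le2/\alpha$ implies
$$1-(1+\theta)(1-1/\alpha)\ge(2-\alpha)/\alpha^2>0.$$
Also $n\tau^{1+\theta}$, which equals $n^{2-\theta}$ or $n/\log n$, grows polynomially in $n$. It therefore suffices to take $\chi$ close to $1+\theta$, $\alpha'$ close to $\alpha$, and then $\delta$ small. We consider only blocks $[u_l,u_{l+1}]\subset[0,t']$.

For grid times $u\le s\le t'$, define $U^i=\max_{u\le s}V^i_u\|L^i_s-L^i_u\|$, the maximum being over all such pairs, and
$$\begin{aligned}N_{u,s}={}&\Big\|\frac1n\sum_ic^i_0\big(\Phi(v^i_s)-\Phi(v^i_u)\big)\Big\|+\frac\tau n\sum_iV^i_u\|L^i_s-L^i_u\|\\&+\frac1n\sum_{i,a}\int_{|b|\le\tau^{1-\delta}}\big|\phi'(\langle v^i_s,x_a\rangle+b)-\phi'(\langle v^i_u,x_a\rangle+b)\big|\,db.\end{aligned}$$
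Set $\bar N_l=N_{u_l,u_{l+1}}+h^{-1}\int_{u_l}^{u_{l+1}}N_{u_l,s}\,ds$. These quantities depend only on the initialization and the noise.

**Lemma A.2.** *For $M\ge1$ and a suitable deterministic sequence $\epsilon_n\to0$, let $\mathcal E_M$ be the event that the following hold at all grid times in $[0,t']$:*

- **(E1)** $\frac1n\sum_i(V^i_u)^{2\gamma}\le M\Lambda(u)$.
- **(E2)** $\lambda_{\min}(K_u)\ge(M\tau)^{-1}(u/\tau)^{\theta-\delta}$ *whenever* $u\ge M\tau$.
- **(E3)** $\frac1n\sum_iU^i\le M$ *and* $\sum_l\bar N_l\le M\tau^{3\delta}$.
- **(E4)** $\|\frac1n\sum_ic_0^i\Phi(w_0^i)\|\le\epsilon_n$, *and* $\frac1n\sum_i\|L^i_s-L^i_u\|\le\epsilon_n$ *whenever* $|s-u|\le\sqrt\tau$.

*Then $\lim_{M\to\infty}\liminf_n\mathbb P(\mathcal E_M)=1$.*

*Proof.* **(E1).** The initial weights contribute $O_{\mathbb P}(1)$. Let $Y^i=\sup_{s\le u}\|L^i_s\|^{2\gamma}$. By (S1),
$$\mathbb P\Big(\sum_iY^i>b\Big)\le n\,\mathbb E\min(Y^1/b,1)\le Cnub^{-1/\theta},$$
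with an additional factor $1+\log_+(b/u)$ when $\theta=1$. Take $u=2^l\tau\le2t'$ and $b=Mn\tau^{-1}2^{l(\theta+\delta)}$. By the definition of $\tau$, in both cases the bound is at most $C(M2^{l\delta})^{-1/\theta}$ for large $n$. Sum over $l\ge0$, use monotonicity in $u$, and rescale $M$ by a constant.

**(E2).** Choose $\omega_1,\dots,\omega_m\in\operatorname{supp}\Gamma$ such that the $\Psi(\omega_a)$ form a basis. By Assumption 2, there are $\epsilon,b_0>0$ such that, for $b\ge b_0$,
$$\|w_a-b\omega_a\|\le3\epsilon b\ \text{ for all }a\quad\Longrightarrow\quad\sum_a\Phi(w_a)\Phi(w_a)^\top\succeq C^{-1}b^{2\gamma}\,\mathrm{Id}.$$
Decrease $\epsilon$ so that these balls are disjoint as $a$ and a dyadic $b$ vary. Call neuron $i$ *$(u,b,a)$-good* if each of
$$\|w^i_0\|,\qquad\|L^i_u-b\omega_a\|,\qquad\sup_{s\in[u,2u]}\|L^i_s-L^i_u\|$$
is less than $\epsilon b$. By independence, (S1) and (S2), this has probability at least $C^{-1}ub^{-\alpha}$ for $u\le t'$, after increasing $b_0$. Let $u=2^l\tau\le t'$.

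If $\theta>1$, take $b^\alpha=nu2^{-l\delta/\theta}$. Except with probability $m\exp(-2^{l\delta/\theta}/C)$, there is a good neuron for every $a$. Then, at grid times $s\in[u,2u]$,
$$\lambda_{\min}(K_s)\ge C^{-1}b^{2\gamma}/n=C^{-1}\tau^{-1}2^{l(\theta-\delta)}.$$
Sum the exceptional probabilities over $2^l\ge M/2$.

If $\theta=1$, use every dyadic $b\in[b_0,n^{1/4}]$. By Chernoff's inequality and a union bound, with probability tending to one there are at least $C^{-1}nub^{-\alpha}$ good neurons for every $(l,b,a)$. Each $b$ adds at least $C^{-1}u\,\mathrm{Id}$ to $K_s$. Hence $\lambda_{\min}(K_s)\ge C^{-1}u\log n=C^{-1}\tau^{-1}2^l$.

**(E3).** Let $\sigma_l$ be the first grid time at which $V^i\ge2^l$. If $2^l\le V^i_u<2^{l+1}$ and $u\le s$, then
$$V_u^i\|L^i_s-L^i_u\|\le2^{l+2}\sup_{p\le t'}\|L^i_{\sigma_l+p}-L^i_{\sigma_l}\|.$$
The strong Markov property gives $\mathbb EU^i\le C\sum_{l\ge0}2^l\,\mathbb P(V^i_{t'}\ge2^l)\le C$, since $\alpha>1$.

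Next we bound the three terms of $N_{u,s}$ in expectation. Conditionally on the $v^i$, the $c^i_0$ are independent and centered. The first term is therefore at most
$$\frac1n\mathbb E\Big(\sum_i\|L^i_s-L^i_u\|^2\Big)^{1/2}\le\frac1n\big(n\,\mathbb E\|L_{s-u}\|^{\alpha'}\big)^{1/\alpha'}\le Cn^{1/\alpha'-1}(s-u)^{1/\alpha}.$$
The second is at most $C\tau(s-u)^{1/\alpha}$, by independence of increments. For the third, $\langle v^i_u,x_a\rangle$ has a uniformly bounded density and is independent of $L^i_s-L^i_u$. Bounded variation gives $\int|\phi'(b+\Delta)-\phi'(b)|\,db\le C|\Delta|$, so this term is at most $C\tau^{1-\delta}(s-u)^{1/\alpha}$. By (4), $\mathbb E\sum_l\bar N_l\le C\tau^{3\delta}$. Markov's inequality gives (E3).

**(E4).** The first quantity tends to zero by the law of large numbers. For the second, fix $\epsilon>0$ and cover $[0,t']$ by finitely many intervals $[l\epsilon,(l+2)\epsilon]$. On each, the average oscillation of the $L^i$ is at most $C\epsilon^{1/\alpha}+o_{\mathbb P}(1)$. Every window of length $\sqrt\tau$ eventually lies in one of them. Let $\epsilon\to0$. ∎

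### A.2 Increments of the Residual

Here we use the squared loss. Put $G_u=\int_0^u\Lambda(s)\|r_s\|\,ds$.

**Lemma A.3.** *Fix $M$ and $G_*$. On $\mathcal E_M$, let $u\le s\le t'$ be grid times with $G_s\le G_*$. For large $n$, with $C$ depending on $M$ and $G_*$,*
$$\frac1n\sum_i|c^i_s-c^i_0|^2\le C\tau,\qquad\frac1n\sum_i\|D^i_s\|^2\le C\tau^2,\qquad\|D^i_s\|\le C\tau(1+\tau V^i_s),\tag{5}$$
$$\frac1n\sum_i(V^i_u)^\gamma\|w^i_s-v^i_u\|\le C\tau\Lambda(u),\tag{6}$$
$$\frac1n\sum_i\big\|\phi(\langle w^i_s,\cdot\rangle)\Phi(w^i_u)-\phi(\langle v^i_u,\cdot\rangle)\Phi(v^i_u)\big\|_\infty\le C\tau\Lambda(u),\tag{7}$$
$$\Big\|r_s-r_u+\int_u^sK_pr_p\,dp\Big\|\le C\tau(G_s-G_u)+CN_{u,s}.\tag{8}$$
*If $s-u\le\sqrt\tau$, then $N_{u,s}$ in (8) may be replaced by $\epsilon_n+\tau$.*

*Proof.* Since $\tau\Lambda\ge1$, we have $Q_s\le\tau G_*$. Cauchy–Schwarz and (E1) give $\frac1n\sum_i(B^i_s)^2\le Q_sMG_s\le C\tau$. Lemma A.1 now yields (5).

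For (6), write $w^i_s-v^i_u=L^i_s-L^i_u+D^i_s$. By (E3), (E1) and (5), the left side is at most $M+C\tau\Lambda(u)^{1/2}\le C\tau\Lambda(u)$.

The $i$-th term of (7) is at most $C(V^i_u)^\gamma(\|w^i_s-v^i_u\|+\|w^i_u-v^i_u\|)$, so (7) follows from (6).

For (8), start from the identity
$$r_u-r_s=\int_u^s\frac1n\sum_i\Phi(w^i_s)\Phi(w^i_p)^\top r_p\,dp+\frac1n\sum_ic^i_u\big(\Phi(w^i_s)-\Phi(w^i_u)\big).$$
By (7), the first term is within $C\tau(G_s-G_u)$ of $\int_u^sK_pr_p\,dp$. In the second, replace $w^i_s$ by $v^i_s+D^i_u$. By (2) and (5), the error is at most
$$\int_u^s\frac1n\sum_i|c^i_uc^i_p|\,\|r_p\|\,dp\le C\tau(G_s-G_u).$$
It remains to bound
$$\frac1n\sum_ic^i_u\big(\Phi(v^i_s+D^i_u)-\Phi(v^i_u+D^i_u)\big).$$
Since $|c^i_u-c^i_0|\le C\tau V^i_u$, replacing $c^i_u$ by $c^i_0$ costs at most $C$ times the second term of $N_{u,s}$. That term is at most $M\tau$. Together with (E4), this proves the last assertion.

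Finally, replace $D^i_u$ by zero. If $V^i_u>1/\tau$, the $i$-th summand changes by at most $2\|L^i_s-L^i_u\|\le2\tau V^i_u\|L^i_s-L^i_u\|$. Otherwise (5) gives $\|D^i_u\|\le\tau^{1-\delta}$, and the change is bounded by the corresponding integrals in $N_{u,s}$. What is left is the first term of $N_{u,s}$. ∎

### A.3 The Poisson Limit

**Lemma A.4.** *Let $\theta>1$ and $Z_s=\sum_{s_j\le s}\|z_j\|^{2\gamma}$. Almost surely,*
$$\sum_j|\bar c_j|\,\|z_j\|^\gamma\le\int_0^\infty\|\rho_s\|Z_s\,ds<\infty,$$
*and $F_0(x_a)=y_a$ for all $a$. The law of $F_0$ is unchanged when $\Gamma$ is multiplied by a constant. If $y\ne0$, then $\mathbb P(F_b\ne F_0)>0$ for all $b>0$, and for Type-III noise the law of $F_0$ has no atoms.*

*Proof.* The process $Z$ is a $1/\theta$-stable subordinator, so it is finite and grows at most polynomially. Fix $b>0$. Before time $1$ there are points of norm at most $b$ with directions arbitrarily close to each $\omega_a$ from the proof of (E2). These points alone give $\mathsf K_1\succeq\lambda\,\mathrm{Id}$ for a random $\lambda>0$. Thus $\|\rho_s\|\le\|\bar y\|e^{-\lambda(s-1)}$, which proves summability. Interpolation follows from
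$$\sum_j\bar c_j\Psi(z_j)=\int_0^\infty\mathsf K_s\rho_s\,ds=\bar y.$$
For $q>0$, the map $(s,z)\mapsto(q^{-2\gamma}s,qz)$ multiplies the intensity by $q^{2\gamma+\alpha}$ and each $\bar c_j$ by $q^{-\gamma}$. It therefore preserves $F_0$.

Now let $y\ne0$. Condition on the event, of positive probability, that no point of norm above $b$ occurs before time $S$. This amounts to deleting those points, which preserves $\lambda$ and decreases $Z$. After the deletion,
$$\|F_b\|_\infty\le\|\bar y\|\int_S^\infty e^{-\lambda(s-1)}Z_s\,ds.$$
For large $S$ this is smaller than $\max_a|y_a|\le\|F_0\|_\infty$ with positive probability.

For the last claim, note that $F_0(x)+F_0(-x)=\sum_j\bar c_j|\langle z_j,x\rangle|^\gamma$. For $0<\gamma<2$, a finite symmetric signed measure $\mu$ on the sphere is determined by the function $x\mapsto\int|\langle\omega,x\rangle|^\gamma d\mu$. This is the uniqueness of the spectral measure of a symmetric stable law (Samorodnitsky and Taqqu, 1994, Chapter 2). For Type-III noise, the lines $\mathbb Rz_j$ from two independent copies of the Poisson process are almost surely all distinct. Some $\bar c_j$ is nonzero, so the two copies of $F_0$ differ almost surely. ∎

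## B Proofs

### B.1 Proof of Theorem 4.1

We first use the squared loss, and work on $\mathcal E_M$ with $n$ large. By (E1), $\|K_p\|\le C\Lambda(p)$. Define
$$\bar K_l=\frac1h\int_{u_l}^{u_{l+1}}K_p\,dp,\qquad\lambda_l=\lambda_{\min}(\bar K_l),\qquad P_{j,l}=\prod_{j\le l'<l}(1-h\lambda_{l'}).$$
By (4), $0\preceq h\bar K_l\preceq\mathrm{Id}$. There is a constant $C_0$, depending on $M$, such that for all $S\ge0$ and all $j$,
$$\sum_{l:\,u_{l+1}>S\tau}h\Lambda(u_{l+1})P_{0,l}\le C_0e^{-S/(2M)},\qquad\sum_{l\ge j}h\Lambda(u_{l+1})P_{j,l}\le C_0\tau^{-2\delta}.\tag{9}$$
The first bound holds because (E2) gives $P_{0,l}\le e^{2-u_l/(M\tau)}$. In the second, the blocks with $u_l<M\tau$ contribute $O(1)$. For the other blocks, (E2) gives $\Lambda(u_{l+1})\le C\tau^{-2\delta}\lambda_l$, and the terms $h\lambda_lP_{j,l}=P_{j,l}-P_{j,l+1}$ telescope.

Set $G_*=2C_0\|\bar y\|+2$. We prove by induction on $l$ that
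$$G_{u_l}\le G_*-1,\qquad\|r_{u_l}\|\le\|\bar y\|+1.\tag{10}$$
The case $l=0$ follows from (E4). Assume (10) up to $l$.

*Within a block.* Let $s\in(u_l,u_{l+1}]$ be a grid time with $G_{s-\eta}\le G_*$. For grid times $p\in[u_l,s)$, (8) gives
$$\|r_p-r_{u_l}\|\le C(G_p-G_{u_l})+CN_{u_l,p}.\tag{11}$$
Integrating,
$$G_s-G_{u_l}\le h\Lambda(u_{l+1})\big(\|r_{u_l}\|+C(G_s-G_{u_l})+C\bar N_l\big).$$
By (4), we can absorb the middle term and obtain
$$G_s-G_{u_l}\le2h\Lambda(u_{l+1})\|r_{u_l}\|+\bar N_l.\tag{12}$$
The right side is $O(\tau^{3\delta})$, so $G_s\le G_*$. Advancing one step at a time, we obtain (12) at $s=u_{l+1}$.

*Across blocks.* Combining (8), (11) and (4),
$$r_{u_{l+1}}=(\mathrm{Id}-h\bar K_l)r_{u_l}+\xi_l,\qquad\|\xi_l\|\le C\tau^{3\delta}(G_{u_{l+1}}-G_{u_l})+C\bar N_l.$$
The same holds on earlier blocks, so (E3) gives $\sum_{j\le l}\|\xi_j\|\le C\tau^{3\delta}$. For $l'\le l+1$,
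$$\|r_{u_{l'}}\|\le P_{0,l'}\|r_0\|+\sum_{j<l'}P_{j+1,l'}\|\xi_j\|\le\|\bar y\|+o(1).\tag{13}$$
Insert the first inequality of (13) into (12), sum over blocks, and use (9). This gives
$$G_{u_{l+1}}\le2C_0\|r_0\|+C\tau^\delta\le G_*-1.$$
No constant depends on $l$, so the induction closes.

Summing only over the blocks with $u_{l+1}>S\tau$ gives
$$G_T-G_{S\tau}\le Ce^{-S/(2M)}+C\tau^\delta.\tag{14}$$
Together with (5) and Lemma A.2, this proves the stated estimates for the squared loss.

Finally, (12) and the last assertion of Lemma A.3 show that $r$ varies by $o(1)$ within each block, uniformly. By (13), $\max_{u\le T}\|r_u\|\le\|\bar y\|+o(1)$. All prediction errors on the data therefore stay below $\|y\|+1$, where $\ell$ is quadratic. Hence the two losses generate the same iterates on $\mathcal E_M$. ∎

### B.2 Proof of Theorem 4.2

The first claim follows from (E4) and the last assertion of Lemma A.3 with $u=0$. Rounding to the grid costs $O_{\mathbb P}(\eta/\tau)=o_{\mathbb P}(1)$. For the second claim, (2) gives
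$$f^i=\frac1nc^i_0\phi(\langle w^i_T,\cdot\rangle)+\frac1n\int_0^T\langle r_u,\Phi(w^i_u)\rangle\,\phi(\langle w^i_T,\cdot\rangle)\,du.$$
On $\mathcal E_M$ we make three replacements and sum their errors over $i$. Replacing the first term by $g^i$ costs $C\tau$, by (5). Replacing $w^i_u$ and $w^i_T$ by $v^i_u$ in the integral costs $C\tau G_T$, by (7). Discarding the times $u>S\tau$ costs $C(G_T-G_{S\tau})$, by (E1). Now apply (14) and substitute $u=\tau s$. ∎

### B.3 Proof of Theorem 4.3

Let $\mathsf H^j_s=\mathbf 1_{\{s_j\le s\}}\psi(\langle z_j,\cdot\rangle)\Psi(z_j)$. We claim that, for each fixed $s>0$,
$$X_n(s):=\sum_i\Big\|H^i_s-\sum_{j:\,i(j)=i}\mathsf H^j_s\Big\|_\infty\to0\quad\text{in probability}.$$
Fix $b>0$, and let $\tilde L^i$ be $L^i$ without its jumps larger than $bA$. It is independent of those jumps. Condition on its own jumps up to sign, and use Jensen's inequality and $\gamma\le1$. For $u\le\tau s$ this gives
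$$A^{-2\gamma}\,\mathbb E\|\tilde L^i_u\|^{2\gamma}\le A^{-2\gamma}u\int_{\|z\|\le bA}\|z\|^{2\gamma}\nu(dz)\le Csb^{2\gamma-\alpha}/n.\tag{15}$$

The set $\mathcal J=\{j:s_j\le s,\ \|z_j\|>b\}$ is finite, and almost surely no $s_j$ equals $s$. With probability tending to one, the points of $\mathcal J$ belong to distinct neurons. By (15), $v^{i(j)}_{\tau s}/A\to z_j$ in probability for $j\in\mathcal J$. Since $\tau/n=A^{-2\gamma}$, Assumption 2 gives $\|H^{i(j)}_s-\mathsf H^j_s\|_\infty\to0$.

By (15), the sum of $\|H^i_s\|_\infty$ over the other neurons has expectation at most $C\tau+Csb^{2\gamma-\alpha}$. The sum of $\|\mathsf H^j_s\|_\infty$ over $j\notin\mathcal J$ has expectation at most $Csb^{2\gamma-\alpha}$. Letting $b\to0$ proves the claim.

By (E1) and $Z_S<\infty$, we have $\sup_{s\le S}X_n(s)=O_{\mathbb P}(1)$. Truncation and Fubini's theorem give $\int_0^SX_n(s)\,ds\to0$ in probability. In particular, $\int_0^S\|\tau K_{\tau s}-\mathsf K_s\|\,ds\to0$. Theorem 4.2 and Gronwall's inequality then give $\sup_{s\le S}\|r_{\tau s}-\rho_s\|\to0$. Hence
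$$\sum_i\Big\|\int_0^S\langle r_{\tau s},H^i_s\rangle\,ds-\sum_{j:\,i(j)=i}\int_0^S\langle\rho_s,\mathsf H^j_s\rangle\,ds\Big\|_\infty\to0$$
in probability. Let $S\to\infty$, using Theorem 4.2 and Lemma A.4. ∎

### B.4 Proof of Theorem 3.1

**Lemma B.1.** *Let $\theta\ge1$. The following limits hold in probability.*

1. *If $b_n\to\infty$ and $nb_n^{-\alpha}\to\infty$, then $\#\{i:\|w^i_T\|>b_n\}/(nb_n^{-\alpha})\to t|\Gamma|$.*
2. *We have $\|\sum_{i\in I}g^i\|_\infty\to0$ for any random set with $|I|=o_{\mathbb P}(n)$, and also for $I=I_k$ with any sequence $k$.*

*Proof.* For the vectors $v^i_T$, part 1 follows from (3) and Chebyshev's inequality. On $\mathcal E_M$, (5) gives $\|D^i_T\|\le C\tau V^i_T$. By the tail bound for $V^i_T$, only $o_{\mathbb P}(nb_n^{-\alpha})$ neurons have $\|D^i_T\|>\epsilon b_n$. This proves part 1.

For small sets, part 2 follows from
$$\sum_{i\in I}\|g^i\|_\infty\le\frac{b|I|}n+\frac1n\sum_i(V^i_T-b)_+$$
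by letting $n\to\infty$ and then $b\to\infty$.

Next let $I'$ index the $k$ largest $\|v^i_T\|$. This set is independent of the $c^i_0$. As in the proof of (E3), $\mathbb E|\sum_{i\in I'}g^i(x)|\le Cn^{1/\alpha'-1}$ for each $x$. The sum has Lipschitz constant $O_{\mathbb P}(1)$, so it tends to zero uniformly.

It remains to show that $|I_k\setminus I'|=|I'\setminus I_k|=o_{\mathbb P}(n)$. By Theorem 4.1, the set $\mathcal B=\{i:\|D^i_T\|>\epsilon\}$ has size $o_{\mathbb P}(n)$. Let $b$ be the $k$-th largest $\|v^i_T\|$. Either $I'\setminus I_k\subset\mathcal B$, or every $i\in I_k\setminus(I'\cup\mathcal B)$ satisfies $b-2\epsilon\le\|v^i_T\|\le b$. The empirical distribution function of the $\|v^i_T\|$ converges uniformly in probability to that of $\|w_0+L_t\|$, which is continuous. Letting $\epsilon\to0$ finishes the proof. ∎

**The case $\gamma<\alpha/2$.** Since $\ell'$ is bounded, $Q_T\le C$. Lemma A.1 gives $\|f^i\|_\infty\le C(V^i_T)^{2\gamma}/n$, which settles $\gamma=0$. For $\gamma>0$ and $b\ge1$,
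$$\mathbb E\max_{|I|\le k}\sum_{i\in I}\|f^i\|_\infty\le C\frac{kb}n+C\,\mathbb E\big((V^1_T)^{2\gamma}-b\big)_+\le C\Big(\frac{kb}n+b^{1-1/\theta}\Big).$$
Take $b=(n/k)^\theta$.

**The case $\gamma=\alpha/2$.** Fix $s>0$. Write $v^i=v^i_{\tau s}$, and call $q_i=\alpha\log_+\|v^i\|/\log n$ the *level* of neuron $i$. We claim that, weakly in probability,
$$\mu_n:=\frac\tau n\sum_i\|v^i\|^\alpha\,\delta_{(v^i/\|v^i\|,\;q_i)}\ \longrightarrow\ s\,\Gamma\otimes\mathrm{Leb}_{[0,1]}.\tag{16}$$
Let $E$ be a $\Gamma$-continuity set and let $0<q<q'$. By (3), uniformly for $b\ge n^{q/\alpha}$,
$$\mathbb P\big(\|v^i\|>b,\ v^i/\|v^i\|\in E\big)=(\Gamma(E)+o(1))\,\tau sb^{-\alpha}.$$
Integration by parts and $\tau^2\log n=1$ give $\mathbb E\mu_n(E\times(q,q'])\to s(q'-q)\Gamma(E)$. If $q'<1$, the variance is $O(n^{q'-1})\to0$. The levels in $[0,\epsilon]\cup[1-\epsilon,1+\epsilon]$ have expected mass at most $Cs\epsilon+o(1)$, by (S1) and the second moment of $w_0$. With probability tending to one, no level exceeds $1+\epsilon$. This proves (16).

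We next identify the retained levels. If $\|v^i\|\ge1$ and $\|w^i_T-v^i\|>\|v^i\|/2$, then
$$\|v^i\|^\alpha\le2(V^i_{\tau s})^\gamma\|w^i_T-v^i\|.$$
By (6), these neurons have $\mu_n$-mass $O_{\mathbb P}(\tau)$. So do the neurons with $\|v^i\|<1$. For all others, $\|w^i_T\|$ and $\|v^i\|$ agree within a factor $2$. Since $k=n^{\kappa+o(1)}$, Lemma B.1 shows that, with probability tending to one, $I_k$ contains all of these with level above $1-\kappa+\epsilon$ and none with level below $1-\kappa-\epsilon$. The part of $\mu_n$ carried by $I_k$ thus converges to $s\,\Gamma\otimes\mathrm{Leb}_{[1-\kappa,1]}$.

By Assumption 2, $b^{-\alpha}\phi(b\langle\omega,x\rangle)\Phi(b\omega)\to\psi(\langle\omega,x\rangle)\Psi(\omega)$ uniformly in $(\omega,x)$, and the limit is jointly continuous. Neurons of bounded norm contribute $O(\tau)$. Therefore
$$\Big\|\sum_{i\in I_k}H^i_s-\kappa sH_*\Big\|_\infty\to0\quad\text{in probability}.$$
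As in Section B.3, (E1) upgrades this to convergence in $L^1([0,S],ds)$. The choice $k=n$ gives $\tau K_{\tau s}\to sK_*$, where $K_*\succ0$ by Assumption 2. Theorem 4.2 and Gronwall's inequality give $r_{\tau s}\to e^{-s^2K_*/2}\bar y$ locally uniformly. By Theorem 4.2 and Lemma B.1,
$$f^{(k)}\to\kappa\Big\langle H_*,\int_0^\infty se^{-s^2K_*/2}\bar y\,ds\Big\rangle=\kappa F_*.$$

**The case $\gamma>\alpha/2$.** Use the coupling of Theorem 4.3. Section B.3 shows that $v^{i(j)}_{\tau s}/A\to z_j$ for each point with $s_j<s$. The later noise increment of that neuron is independent of the past, and hence $O_{\mathbb P}(1)$. Theorem 4.1 gives $\max_i\|D^i_T\|=O_{\mathbb P}(\tau\sqrt n)=o_{\mathbb P}(A)$. Thus, for every $j$,
$$w^{i(j)}_T/A\to z_j\quad\text{in probability}.\tag{17}$$
Since $nA^{-\alpha}=n^\beta$, Lemma B.1 shows that $(t|\Gamma|q^{-\alpha}+o_{\mathbb P}(1))n^\beta$ columns exceed $qA$, for each $q>0$. Almost surely no $\|z_j\|$ equals $b$. It follows that
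$$\mathbf 1\{i(j)\in I_k\}\to\mathbf 1\{\|z_j\|>b\}\quad\text{in probability}.$$
By Theorem 4.3 and Lemma B.1, uniformly on $\mathcal X$,
$$f^{(k)}=\sum_j\mathbf 1\{i(j)\in I_k\}\,\bar c_j\psi(\langle z_j,\cdot\rangle)+o_{\mathbb P}(1).$$
The summability in Lemma A.4 gives $f^{(k)}\to F_b$ in probability. The choice $k=n$ gives $f\to F_0$ on the same probability space.

If $k/n^\beta\to\infty$, the two limits agree. Otherwise, along a subsequence, $\kappa<\infty$ and $b>0$. For $y\ne0$ the limits then differ with positive probability, by Lemma A.4. ∎

### B.5 Proofs of Corollaries 3.2 and 3.3

*Corollary 3.2, part 1.* Theorem 3.1 gives $f^{(k)}\to0$. By (3), $n^{1/\alpha}/\max_i\|v^i_T\|=O_{\mathbb P}(1)$. For fixed $\epsilon>0$, only $O_{\mathbb P}(1)$ of the $\|v^i_T\|$ exceed $\epsilon n^{1/\alpha}$, and the squares of the others have expected sum at most $C\epsilon^{2-\alpha}n^{2/\alpha}$. Hence, for $k\to\infty$, the matrix $(v^i_T)_i$ is within $o_{\mathbb P}(n^{1/\alpha})$ of a matrix with $k$ nonzero columns. By Theorem 4.1, it is also within $o_{\mathbb P}(n^{1/\alpha})$ of $\mathbf W$. The claim follows because $\mathbf W^{(k)}$ is the best approximation of $\mathbf W$ with $k$ nonzero columns.

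*Part 2.* Given the Poisson points, the other points assigned to neuron $i(j)$ contribute $O(1/n)$ in expectation to the sum in Theorem 4.3. Also $\|g^{i(j)}\|_\infty\to0$ by Lemma B.1. Evaluate that theorem at $x=z_j/\|z_j\|$, and use (17) and $n/A^\gamma=\sqrt{n\tau}$. This gives
$$c^{i(j)}_T/\sqrt{n\tau}\to\bar c_j\quad\text{in probability}.\tag{18}$$
By Theorem 4.1, only $O_{\mathbb P}(1)$ neurons have $|c^i_T|>\epsilon\sqrt{n\tau}$. Each point with $\bar c_j\ne0$ is therefore retained with probability tending to one. We conclude as in Section B.4.

*Part 3.* By Theorem 4.1, such a coupling would force the first coordinate of $X^i$ to have the law of $c_0$, which is supported in $[-1,1]$. But some $\bar c_j$ is nonzero, so (18) gives $\max_i|c^i_T|\to\infty$ in probability. ∎

*Corollary 3.3.* Pass to a subsequence that attains the lower limit and along which $\kappa$ in Theorem 3.1 exists. Realize the $N$ limiting predictors $F^l$ with the same Poisson process. The limit is linear in the labels, so all $F^l$ lie in one possibly random subspace of $L^2(\pi)$ of dimension at most $m$. Let $P$ be the orthogonal projection onto it. Then
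$$\min\{1,\|F^l-e_l\|_{L^2(\pi)}^2\}\ge1-\|Pe_l\|_{L^2(\pi)}^2,\qquad\sum_l\|Pe_l\|_{L^2(\pi)}^2\le m.$$
Average over $l$ and take expectations. The error functional is bounded and continuous on $C(\mathcal X)$, so Theorem 3.1 completes the proof. ∎
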